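\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Qad}{Q^{\mathrm{ad}}}
\newcommand{\Count}{\textsc{Count}}
\newcommand{\Rollout}{\textsc{Rollout}}

\title{Instance-Optimal Doubly-Efficient Debate via Imitation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly-efficient debate lets a weak verifier check a long computation that depends on human judgement. For stochastic judgements, Brown-Cohen, Irving and Piliouras showed that $O(K^2)$ verifier queries suffice when every judgement is one bit and the computation is $K$-Lipschitz. We give a protocol that needs no Lipschitz assumption and allows judgements of any length. It makes $O(Q)$ queries, where $Q$ is the inverse squared Hellinger distance from the true judge to one that changes the outcome. The protocol need not know $Q$. The bound is optimal on every instance, up to an arbitrarily small slack in the acceptance threshold. It is always $O(K^2)$, and for one-bit judgements of noise rate $\nu$ it is $O(K+\nu K^2)$. For long judgements the honest prover runs in polynomial time, provided that $Q$ is measured against judges who may see the state of the computation. We prove that this proviso cannot be dropped, and that the verifier must keep its samples secret.
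\end{abstract}

\section{Introduction}

AI systems carry out tasks that are too long for a person to review, although a person could judge any single step. Debate \cite{ICA} addresses this problem by having two models argue before a verifier. Brown-Cohen, Irving and Piliouras \cite{BIP} made the honest debater efficient. They model a task as a time-$T$ machine $M$ and human judgement as a stochastic oracle $\cO$ with one-bit answers. Suppose that the acceptance probability of $M$ is $K$-Lipschitz in the probabilities of the oracle. Their main theorem \cite[Theorem 6.2]{BIP} then gives a debate with cross-examination in which the verifier makes $O(K^2)$ oracle queries.

Consider an agent that drafts a long report, asks a reviewer for a written comment after each paragraph, and revises in response. The theorem does not cover this task. Its protocol has a prover state the distribution of each answer, and a distribution over comments is too large to state. Nor can a comment be treated as a sequence of one-bit answers, since that would require sampling a reviewer conditioned on a prefix of the comment. Even with one-bit answers, the protocol must be given $K$ in advance, and $K^2$ can be far more queries than the instance requires.

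In our protocol no probabilities are stated to the verifier. Independent copies of each prover \emph{imitate} the judge, and each prover must show that $M$ gives its preferred output when run on its imitation. One of the imitations must then differ from the real judge. The honest prover finds a question on which it can tell the two apart, and demonstrates this in a blind test. The main difficulty is to find, in polynomial time, a test that uses as few samples as information theory permits.

\subsection{Our Results}

Section~\ref{sec:stochastic} defines the \emph{fragility} $Q$ of an instance and its adaptive variant $\Qad\ge Q$. Our main result, Theorem~\ref{thm:main}, gives one verifier and two honest strategies. For constant error and queries of length at most $l$, the bounds are as follows.

\begin{center}
\begin{tabular}{l|ccc}
 & \cite[Theorem 6.2]{BIP} & strategy \Count & strategy \Rollout\\ \hline
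answer length & $1$ & $O(1)$ & any $m$\\
assumption & $K$-Lipschitz, $K$ known & none & none\\
verifier queries & $O(K^2)$ & $O(Q)$ & $O(\Qad)$\\
verifier time & $O(K^2+l\log T)$ & $O(Q+l+\log T)$ & $O(m\Qad+l+\log T)$\\
prover time & $O(K^2T\log T)$ & $O(QT\log T)$ & $\widetilde O(\Qad T^5)$
\end{tabular}
\end{center}

In the setting of \cite{BIP} we have $Q=O(\min\{T,K+\nu K^2\})$, where $\nu\le\frac12$ is the noise rate of the judge. So the middle column contains the earlier theorem, and improves it quadratically for reliable judges. In the last column, the number of queries does not depend on the length of the answers. Section~\ref{sec:witness} extends the theorem to witnesses and to provers who only approximate the judge.

Section~\ref{sec:lower} proves three lower bounds. First, every protocol needs $\Omega(Q)$ queries on every instance, up to the slack in the threshold. Second, for long answers, polynomially bounded provers cannot achieve $O(Q)$ in place of $O(\Qad)$. Third, a verifier whose samples are public can need $T^{2/3-o(1)}$ queries even when $\Qad=O(1)$.

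\section{Related work}

The closest work is \cite{BIP}, whose model and spot-checking protocol we use. Cross-examination is due to Barnes and Christiano \cite{BC}. We know of no earlier improvement to the $O(K^2)$ query bound. Later work on debate studies recursive decompositions \cite{PE,SW} and the number of transcript bits that the verifier reads \cite{DQC}. Li, Xun, Chen and Brown-Cohen \cite{LXCB} give an instance-optimal recursive protocol in terms of fractional block sensitivity. Their oracle is deterministic and Boolean, and their lower bound counts the queries of the honest debater and the verifier together. Chen, Kalai and Xi \cite{CKX} and Guan, Kalai, Rothblum and Xi \cite{GKRX} verify robust computations with a single prover, also for deterministic oracles. Competing provers go back at least to \cite{FK}. Several provers have recently been used to verify learning tasks \cite{CLW} and properties of distributions \cite{CPSTY}.

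Several of our ingredients are known. The blind test follows the graph non-isomorphism protocol \cite{GMW}, and viewing a memoryless prover as an oracle follows \cite{FRS}. The statistic in Lemma~\ref{lem:test} is that of Suresh \cite{Suresh}. Comparing transition kernels through a value function is familiar from model-based reinforcement learning \cite{FBN,GBSS}. Marcussen, Putterman and Vadhan \cite{MPV} (see also \cite{DT}) use multicalibration to characterize the efficient distinguishability of a fixed pair of product distributions by a computational Hellinger distance. We need a uniform algorithm that searches exponentially many adaptively chosen distributions. Lemma~\ref{lem:search} provides it and is our main technical contribution.

\section{Preliminaries}

A \emph{stochastic oracle} $\cO$ assigns a distribution $\cO_z$ on $\{0,1\}^m$ to each query $z$ of length at most $l$. It answers each occurrence of $z$ with an independent sample. Throughout, $M$ is a probabilistic oracle Turing machine that outputs a bit after $T$ steps, whatever answers it receives, and $l,m\le T$. Writing a query or reading an answer costs one step per bit. A query can be repeated without being rewritten.

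An \emph{instance} is a pair $(x,\cO)$ such that $\Prb[M^{\cO}(x)=b]>\frac23$ for some bit $b$, called its \emph{answer}. Thus $M$ decides a language $L$ with oracle $\cO$ if every $(x,\cO)$ is an instance whose answer indicates whether $x\in L$.

For distributions $p,f$ on a finite set, let $\TV(p,f)$ be their total variation distance, and put
\[
h(p,f)=\|\sqrt p-\sqrt f\|_2,\qquad
\Delta(p,f)=\sum_{j:\,p_j+f_j>0}\frac{(p_j-f_j)^2}{p_j+f_j}.
\]
The Hellinger distance $h$ is a metric. Its square is jointly convex and does not increase when the same randomized map is applied to both arguments. Also $\TV\le h$ and $h^2\le\Delta\le2h^2$.

We use the following standard fact. Suppose that two experiments differ only in at most $q$ draws, and that given the same past, the two laws of each such draw are within Hellinger distance $\varepsilon\le\sqrt2$. Then their output laws satisfy
\begin{equation}\label{eq:chain}
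\sum_j\sqrt{p_jf_j}\ge(1-\varepsilon^2/2)^q,\qquad\text{and hence}\qquad \TV(p,f)\le\varepsilon\sqrt q .
\end{equation}
To see this, note that the sum equals $1-h^2/2$, fix all other randomness, induct on $q$, and average by convexity.

A \emph{configuration} of $M$ includes its tapes and the step number. If $M$ is about to receive an answer in configuration $u$, then $z(u)$ denotes the pending query and $uy$ denotes the configuration that follows the answer $y$. An \emph{adaptive oracle} $\cW$ assigns a distribution $\cW_u$ to each such configuration. Set
\[
D(\cO',\cO)=\max_z h(\cO'_z,\cO_z),\qquad D(\cW,\cO)=\max_u h(\cW_u,\cO_{z(u)}).
\]
We call $M$ \emph{contextual} if, on each input, the pending query determines the configuration. This models a judge who is shown the whole state of the work. For such machines every adaptive oracle is an ordinary oracle.

Finally, $M$ is \emph{$K$-Lipschitz at $\cO$} if, for all $x$ and $\cO'$, the acceptance probabilities of $M^{\cO}(x)$ and $M^{\cO'}(x)$ differ by at most $K\max_z\TV(\cO_z,\cO'_z)$. For $m=1$ this is \cite[Definition 6.1]{BIP}, with a non-strict inequality.

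\section{Debate}

Prover $A$ defends the output $1$ and prover $B$ defends $0$. They send simultaneous messages in rounds, and then a verifier $V$ outputs a bit. All three know $M$ and $x$ and can query $\cO$. A protocol specifies $V$ and a strategy for each prover, and does not depend on $\cO$. On an instance with answer $b$, the prover who defends $b$ is \emph{honest} and follows its prescribed strategy. Its \emph{opponent} follows any terminating randomized strategy, which may be unbounded and may depend on $\cO$.

As in \cite[Definition 5.2]{BIP}, \emph{cross-examination} lets $V$ read the transcript selectively, and lets every party question independent, non-communicating copies of either prover. We spell out the conventions that we use.
\begin{itemize}
\item A copy is a fresh run of a prover's strategy with its own coins. It sees only $x$ and the question. In particular, it does not learn who is asking.
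\item A question may quote a message of the transcript by reference.
\item The questions that a prover asks in a round, and their answers, form its \emph{log} for that round. The log is part of the transcript.
\item The honest prover's time includes the time of those of its copies that it or $V$ calls.
\end{itemize}
For a language model, a copy is a call with a fresh context. If the opponent's copies share a random seed, we condition on the seed.

\section{Stochastic debate}\label{sec:stochastic}

The cost of an instance is determined by how far the judge must move to change the outcome.

\begin{definition}
Let $(x,\cO)$ be an instance with answer $b$, and let $\theta\in[\frac12,\frac23]$. The \emph{fragility} of the instance is
\[
Q_\theta=\sup\Big(\{1\}\cup\big\{D(\cO',\cO)^{-2}\ :\ \Prb[M^{\cO'}(x)\ne b]>\theta\big\}\Big).
\]
The \emph{adaptive fragility} $\Qad_\theta$ is defined in the same way, with $\cO'$ ranging over adaptive oracles.
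\end{definition}

An oracle in this supremum moves the acceptance probability by more than $\frac16$. So \eqref{eq:chain} gives
\[
Q_\theta\le\Qad_\theta\le36T .
\]
The two fragilities are equal for contextual machines. If $M$ is $K$-Lipschitz at $\cO$ with $K\ge1$, then $Q_\theta\le36K^2$, because $\TV\le h$. The same bound holds for $\Qad_\theta$ if the Lipschitz inequality extends to adaptive oracles.

\begin{theorem}\label{thm:main}
Let $0<\eta\le\frac16$, $0<\delta\le\frac18$ and $\theta=\frac23-\eta$. For every $M$ there is a debate with cross-examination that has two prescribed strategies, \Count{} and \Rollout, with the following property. Fix any instance. Let $Q=Q_\theta$ if the honest prover uses \Count, and $Q=\Qad_\theta$ if it uses \Rollout. Against every opponent, with probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
\item The verifier outputs the answer.
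\item The verifier makes $O(Q\log\frac1\delta)$ oracle queries and takes time $O(mQ\log\frac1\delta+l+\log\frac{T}{\eta\delta})$.
\item The honest prover takes time $\poly(T,2^m,\frac1\eta,\log\frac1\delta)$ with \Count, and $\poly(T,\frac1\eta,\log\frac1\delta)$ with \Rollout. For constant $\eta$ and $\delta$, these times are $O(QT\log T)$ when $m=O(1)$, and $\widetilde O(QT^5)$, respectively.
\end{enumerate}
If an upper bound $\bar Q$ on $Q$ is known in advance, then items 2 and 3 also hold with probability one, with $\bar Q$ in place of $Q$. The choice $\bar Q=36T$ is always valid.
\end{theorem}

The protocol is in Figure~\ref{fig:protocol} and the proof is in Appendix~\ref{app:main}. The verifier plays only the cheaper of the two challenges. This is why it does not need to know $Q$, and why the opponent cannot inflate its cost.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
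\textbf{Imitation debate.} Let $r=\lceil8\eta^{-2}\ln(4/\delta)\rceil$ and $k=\lceil13\ln(4/\delta)\rceil$. Let $\bar Q\le36T$ be an integer upper bound on $Q$, by default $36T$. A copy that is asked ``sample $z$'' is supposed to return a fresh sample from $\cO_z$.
\begin{enumerate}
\item \emph{Coins.} Each prover sends $rT$ bits, supposed to be uniform. Their XOR is the coin tape.
\item \emph{Rehearsal.} Each prover runs $M$ on $x$ a total of $r$ times, using successive blocks of the coin tape. It answers each query $z$ by asking a fresh copy of itself ``sample $z$''. It \emph{passes} if its log is consistent with these runs and at least $(\frac23-\frac\eta4)r$ of them output the bit it defends. This is decided by spot-checking (Lemma~\ref{lem:spot}).
\item If $A$ does not pass, $V$ outputs $0$. Otherwise, if $B$ does not pass, $V$ outputs $1$.
\item \emph{Challenges.} Each prover names a query $z$, a batch size $1\le s\le4800\bar Q$ and an advice string. The prover with the smaller $s$ is the \emph{challenger} ($A$ in case of a tie). The other is the \emph{defender}. Only the challenger's $z$ and $s$ are used below.
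\item \emph{Imitation game.} $V$ does the following $k$ times, independently.
\begin{enumerate}
\item Toss a secret fair coin $c$.
\item If $c=0$, draw $s$ samples from $\cO_z$. If $c=1$, ask $s$ fresh copies of the defender ``sample $z$''.
\item Give the batch and the challenger's message to a fresh copy of the challenger, which guesses $c$.
\end{enumerate}
\item The challenger wins if at least $3k/4$ guesses are right. Otherwise the defender wins. $V$ outputs the bit that the winner defends.
\end{enumerate}
A malformed sample is read as $0^m$. A prover whose message in a round is malformed loses.
\end{minipage}}
\caption{Doubly-efficient debate for a stochastic oracle with answers of any length.}\label{fig:protocol}
\end{figure}

The opponent's copies define an oracle $\cF$. For short answers, the honest prover finds a discrepancy between $\cF$ and $\cO$ by counting. For long answers this is infeasible, and a plain hybrid argument finds only a test of advantage $\Omega(1/T)$. Instead, the honest prover labels each answer with the opponent's chance of success when the rest of the run uses $\cF$. It then walks through the computation using \emph{real} answers, reweighted so that their labels are distributed like those of \emph{imitated} answers. The reweighting preserves the opponent's chance of success. If it were always small, the walk would be a small perturbation of $\cO$ that changes the outcome. So at some step the labels of real and imitated answers must differ noticeably, and this gives the test.

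\begin{corollary}\label{cor:bits}
Let $m=1$, and let $L$ be decided by a machine that is $K$-Lipschitz at $\cO$, where $K\ge1$. Suppose that for every $z$ the less likely answer has probability at most $\nu$, which is always true for $\nu=\frac12$. Put $q=\min\{T,K+\nu K^2\}$. Then $L$ has a debate with cross-examination with prover time $O(qT\log T)$, verifier time $O(q+l+\log T)$, $O(q)$ verifier queries, completeness $0.99$ and soundness $0.01$.
\end{corollary}

\paragraph{An Example with One-Bit Answers.}
An auditor examines many items and accepts if the judge flags at most a $1/K$ fraction of them. Suppose that each item is flagged with probability at most $1/(4K)$. Adding $2/K$ to every probability reverses the decision. So the Lipschitz constant is $\Omega(K)$, and the protocol of \cite{BIP} uses $\Omega(K^2)$ queries when it is challenged. However, within Hellinger distance $1/(5\sqrt K)$ every probability stays at most $0.49/K$. Markov's inequality gives $Q_{1/2}\le25K$, so $O(K)$ queries suffice.

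\paragraph{An Example with Long Answers.}
Return to the report with written comments, and suppose that a run requests a fixed number of comments and makes no other queries. Assume that the verdict is correct with probability at least $\frac23$ even when an online adversary rewrites an $\alpha$ fraction of the comments. An adaptive oracle at distance $\varepsilon$ can be simulated by rewriting each comment with probability at most $\varepsilon$. This exceeds the adversary's budget with probability at most $\varepsilon/\alpha$. Hence $\Qad_{1/2}\le36/\alpha^2$. The verifier requests $O(\alpha^{-2})$ comments, however long the report and the comments are.

\section{Debate with a witness or an approximate oracle}\label{sec:witness}

Suppose that $M$ verifies witnesses for a language $L\in\mathrm{MA}^{\cO}$. That is, for $x\in L$ some $w$ makes $M^{\cO}(x,w)$ accept with probability above $\frac23$, and for $x\notin L$ every $w$ makes it accept with probability below $\frac13$. The next result strengthens \cite[Theorem 7.2]{BIP}.

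\begin{corollary}\label{cor:witness}
If the honest prover $A$ is given a valid witness, then $L$ has a debate with the guarantees of Theorem~\ref{thm:main}. Here $Q$ is the corresponding fragility of $((x,w),\cO)$, for the witness $w$ that $A$ sends.
\end{corollary}

The authors of \cite{BIP} ask whether provers can work with an approximation to the judge. For uniform approximations, the query bound gives an answer.

\begin{corollary}\label{cor:approx}
Suppose that the honest prover samples from $\widetilde\cO$, while $V$ samples from $\cO$. Let $(x,\widetilde\cO)$ be an instance with answer $b$ and with $Q$ as in Theorem~\ref{thm:main}, and let $D(\cO,\widetilde\cO)\le\varepsilon<Q^{-1/2}$. Then $V$ outputs $b$ with probability at least $1-\delta-O(\varepsilon\sqrt{Q\log(1/\delta)})$. If $(x,\cO)$ is an instance, its answer is also $b$.
\end{corollary}

The three corollaries are proved in Appendix~\ref{app:cor}.

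\section{Lower bounds}\label{sec:lower}

The results in this section allow cross-examination, any number of rounds, and a verifier that interacts with the provers at any time. They are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:instance}
Let $\delta\le\frac18$. Consider a protocol for $M$, possibly with unbounded provers, that errs with probability at most $\delta$ on every instance. Let $(x,\cO)$ be an instance with $Q_{2/3}>1$. Suppose that on this instance, against every opponent, with probability at least $1-\delta$ the verifier outputs the answer after at most $q$ queries. Then
\[
q\ge\tfrac12\,Q_{2/3}\,\ln\tfrac1{4\delta}.
\]
\end{theorem}

Thus \Count{} is optimal on every instance, including its dependence on $\delta$, up to a constant factor and the replacement of $Q_{2/3}$ by $Q_{2/3-\eta}$. So is \Rollout{} for contextual machines. The slack $\eta$ can be inverse polynomial, since it does not affect the constant in the query bound. The comparison is with protocols that work for every oracle. A protocol that is promised a deterministic oracle, for example, can do better.

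For the next two results, say that a protocol has \emph{budget} $(W,q)$ if the following holds in every debate between its prescribed strategies, whatever answers they receive: the provers and all their copies make at most $W$ oracle queries in total, and $V$ makes at most $q$.

\begin{theorem}\label{thm:adaptive}
Let $\lambda\ge g\ge2$ be integers and $N=4^g$. There are a machine $M$ with $m=\lambda+1$ and $T=N\cdot\poly(\lambda)$, and a family of instances at which $M$ is $16$-Lipschitz, with the following property. Every protocol with budget $(W,q)$ that is correct with probability $\frac35$ on this family has
\[
q\ge N/800\qquad\text{or}\qquad W+q\ge2^{\lambda/2}/9 .
\]
\end{theorem}

For $\lambda=g^2$, provers with a polynomial budget force $T^{1-o(1)}$ verifier queries, although $Q_{1/2}=O(1)$. So the exponential dependence of \Count{} on $m$ is necessary. In particular, the theorem of \cite{BIP} becomes false if one simply lengthens the answers and keeps the Lipschitz condition unchanged.

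Call a protocol \emph{open} if the verifier's oracle queries and answers are shown immediately to both provers and all their copies. Any protocol in which $V$ consults the oracle only after everyone else has finished can be regarded as open. This includes the protocol of \cite{BIP}.

\begin{theorem}\label{thm:open}
Let $N\ge2$ and $\lambda\ge\log_2N$ be integers. There are a machine $M$ with $m=\lambda+1$ and $T=O(N\lambda)$, and a family of instances with $\Qad_{1/2}\le29$, with the following property. Every open protocol with budget $(W,q)$ that is correct with probability $\frac35$ on this family has
\[
q\ge N^{2/3}/8\qquad\text{or}\qquad W+q\ge2^{\lambda/2}/9 .
\]
\end{theorem}

For $\lambda=\lceil\log_2^2N\rceil$, open protocols with a polynomial budget need $T^{2/3-o(1)}$ queries, while Theorem~\ref{thm:main} uses $O(1)$.

\section{Conclusion and Open Problems}

The amount of human judgement that a stochastic debate needs is governed by the Hellinger distance to a judge who would decide differently. An imitation game attains this bound, and it applies to written judgements as well as to votes. Several questions remain.

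\paragraph{The Cost of the Provers:} \Rollout{} takes time $\widetilde O(\Qad T^5)$. Can long answers be handled in time close to linear in $T$? Corollary~\ref{cor:approx} requires the honest imitation to be statistically close to the judge on every query. It would be useful to require only that an efficient opponent cannot distinguish the two.

\paragraph{What the Verifier Must Hide:} Our proof relies on copies that cannot tell a rehearsal from a test. Theorem~\ref{thm:open} shows that some secrecy is needed. Does it suffice to give the verifier private coins and private samples, with no copies and with all messages public?

\appendix

\section{Proofs for Stochastic Debate}\label{app:main}

We use two concentration bounds. By Hoeffding's inequality, the mean of $n$ independent $[0,1]$-valued variables exceeds its expectation by at least $a$ with probability at most $e^{-2na^2}$, and likewise in the other direction. If $\hat p$ is the empirical distribution of $N$ samples from a distribution $p$ on $G$ points, then
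\begin{equation}\label{eq:types}
\Prb[h(\hat p,p)>a]\le(N+1)^Ge^{-Na^2}.
\end{equation}
This follows from the same bound for the event $\mathrm{KL}(\hat p\|p)>a^2$ \cite[Theorem 11.2.1]{CT}, since $h^2\le\mathrm{KL}$.

\subsection{Two tools}

The first tool is the oracle-free case of \cite[Theorem 5.3]{BIP}.

\begin{lemma}\label{lem:spot}
Let $C$ be a deterministic time-$t$ machine whose read-only inputs are $x$ and parts of the transcript. There is a two-round procedure in which a prover asserts that $C$ accepts. A true assertion by an honest prover is upheld, and a false assertion is rejected if the other prover is honest. The provers take time $O(t\log t)$. The verifier takes time $O(\log t)$ and makes no oracle queries.
\end{lemma}

\begin{proof}
The asserting prover writes a table. Row $i$ gives the state, head positions and scanned symbols at step $i$. For each work tape, it also points to the last earlier step, if any, at which the scanned cell was visited. The other prover names the first wrong row and, if a pointer in it is wrong, the correct pointer. Using $O(1)$ rows and input symbols, $V$ checks whether this exhibits an inconsistency. A correct table has no inconsistency, while the first wrong row of an incorrect table is inconsistent with the input or the earlier rows. Finally, $V$ checks that the last row is accepting.
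\end{proof}

\begin{lemma}\label{lem:test}
Suppose that $\Delta(\hat p,\hat f)>\rho^2$, $h(p,\hat p)\le\rho/10$ and $h(f,\hat f)\le\rho/10$. Then a test that depends only on $\hat p$ and $\hat f$ distinguishes $s\ge300/\rho^2$ independent samples of $p$ from $s$ independent samples of $f$, with error at most $1/20$ in each case.
\end{lemma}

\begin{proof}
Write $\Delta=\Delta(\hat p,\hat f)$. Let $\psi=(\hat p-\hat f)/(\hat p+\hat f)$, with $\psi=0$ where the denominator vanishes. Then $|\psi|\le1$ and $\E_{\hat p}\psi-\E_{\hat f}\psi=\Delta$. The test answers ``$p$'' if the sample mean of $\psi$ exceeds the midpoint of these two expectations.

We have $\|\sqrt{\hat p}\,\psi\|_2^2\le\sum_j(\hat p_j+\hat f_j)\psi_j^2=\Delta$. Hence $\|\sqrt p\,\psi\|_2\le\sqrt\Delta+\rho/10\le1.1\sqrt\Delta$. By Cauchy--Schwarz,
\[
|\E_p\psi-\E_{\hat p}\psi|=\big|\big\langle\sqrt p-\sqrt{\hat p},\ (\sqrt p+\sqrt{\hat p})\psi\big\rangle\big|\le0.1\sqrt\Delta\cdot2.1\sqrt\Delta=0.21\Delta .
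\]
So under $p$, the mean of $\psi$ is at least $0.29\Delta$ above the midpoint, and its variance is at most $1.21\Delta$. Chebyshev's inequality bounds the error by $1.21/(0.29^2s\Delta)<15/(s\rho^2)\le1/20$. The case of $f$ is symmetric.
\end{proof}

\subsection{The honest strategies}

Fix an instance with answer $b$, and fix the opponent. Let $\cF_z$ be the law of the answer that a copy of the opponent gives to ``sample $z$''. Copies are independent and see only $x$ and the question. So $\cF$ is an ordinary stochastic oracle, which is the same for everyone who queries it. Call $\cF$ \emph{convincing} if
\[
\Prb[M^{\cF}(x)\ne b]>\theta+\eta/2=\tfrac23-\eta/2 .
\]
Let $v(u)$ be the probability that $M$ outputs $1-b$ when it continues from configuration $u$ with oracle $\cF$. At a query configuration,
\begin{equation}\label{eq:bellman}
v(u)=\E_{y\sim\cF_{z(u)}}\,v(uy).
\end{equation}

It remains to describe how the honest prover chooses and plays its challenge. It works through the \emph{scales} $\rho=1,\frac12,\frac14,\dots$ with $\rho^{-2}\le16\bar Q$. At each scale it performs $J=\lceil(4/\eta)\ln(4/\delta)\rceil$ independent \emph{walks}. A walk is a run of $M$ on $x$ in which every query is \emph{probed}. Let $\Pi=O(JT\log T)$ bound the total number of probes.

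\paragraph{Labels.} Each strategy maps an answer $y$ at a configuration $u$ to one of $G$ labels.
\begin{itemize}
\item \Count{} uses $y$ itself as the label, so $G=2^m$.
\item \Rollout{} sets $\xi=1/\lceil24T/\eta\rceil$. It runs $R$ fresh continuations from $uy$ with oracle $\cF$. The label is the fraction of them that output $1-b$, rounded down to a multiple of $\xi$. So $G=1+1/\xi$.
\end{itemize}
At scale $\rho$, choose
\[
N=O\Big(\rho^{-2}G\log\frac{GT}{\eta\delta}\Big)\quad\text{such that}\quad 2(N+1)^Ge^{-N\rho^2/100}\le\frac{\delta}{4\Pi},
\]
and set $R=\lceil\xi^{-2}\ln(4N/\xi)\rceil$.

\paragraph{Probes.} A probe at $u$ draws $N$ \emph{real} samples from $\cO_{z(u)}$ and $N$ \emph{imitated} samples from $\cF_{z(u)}$, and labels them independently. Let $\hat p,\hat f$ be the empirical distributions of the real and imitated labels, and let $p,f$ be the corresponding true laws. The probe raises an \emph{alarm} if $\Delta(\hat p,\hat f)>\rho^2$. It is \emph{accurate} if $h(\hat p,p)\le\rho/10$ and $h(\hat f,f)\le\rho/10$.

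\paragraph{Walks.} After a probe, \Count{} continues with a fresh answer from $\cF_{z(u)}$. \Rollout{} continues as follows.
\begin{itemize}
\item If there is no alarm, it picks a uniformly random imitated sample, with label $j$ say. If some real sample has label $j$, it continues with a uniformly random such real sample. Otherwise it continues with the imitated sample.
\item If there is an alarm, it continues with a uniformly random real sample.
\end{itemize}
By symmetry of the samples, each uniform choice can be implemented by taking the first sample that qualifies.

\paragraph{The challenge.} At the first alarm, the prover stops searching. It names the query $z(u)$, the batch size $s=300/\rho^2$, and the advice $(\rho,u,\hat p,\hat f)$. A copy that is asked to guess labels the batch afresh and applies Lemma~\ref{lem:test}. If there is never an alarm, the prover names an arbitrary challenge with $s=4800\bar Q$. In the analysis we let the search run on after alarms, which does not affect the first one.

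\begin{lemma}\label{lem:search}
Suppose that $\cF$ is convincing. With probability at least $1-\delta/2$, all probes are accurate and the first alarm occurs at a scale with $\rho^{-2}\le16Q$.
\end{lemma}

\begin{proof}
By \eqref{eq:types} and a union bound, all probes are accurate except with probability $\delta/4$. From now on let $\rho$ be the largest power of $\frac12$ with $\rho\le\frac12Q^{-1/2}$. Then $\rho^{-2}\le16Q$, so $\rho$ is one of the scales. We show that each walk at this scale, with probability at least $\eta/4$, contains a probe that raises an alarm or is inaccurate. This suffices, because $(1-\eta/4)^J\le\delta/4$.

\paragraph{The strategy \Count.}
Let $S=\{z:h(\cO_z,\cF_z)>1.2\rho\}$. Let $\cO'$ agree with $\cO$ on $S$ and with $\cF$ elsewhere. Then $D(\cO',\cO)\le1.2\rho<Q^{-1/2}$, so $\Prb[M^{\cO'}(x)\ne b]\le\theta$. Runs with $\cF$ and with $\cO'$ can be coupled to agree until the first query in $S$. Since $\cF$ is convincing, a walk reaches $S$ with probability at least $\eta/2$. An accurate probe at a query in $S$ has $h(\hat p,\hat f)>\rho$ by the triangle inequality. As $\Delta\ge h^2$, it raises an alarm.

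\paragraph{The strategy \Rollout: the walk is a small perturbation.}
The step at $u$ depends only on $u$ and fresh randomness. So the walk is a run of $M$ with an adaptive oracle $\cW$, where $\cW_u$ is the law of the chosen answer $Y$. We claim that $D(\cW,\cO)\le\rho$.

Condition on the samples and labels of the probe at $u$, and let $\widehat\cO$ be the empirical distribution of the real samples. If there is an alarm, then $Y$ has law $\widehat\cO$. Otherwise, let $\kappa_j$ be the empirical distribution of the real samples with label $j$. If there are none, let $\kappa_j$ be that of the imitated samples with label $j$. Labels that occur in neither list play no role. Then
\[
\widehat\cO=\sum_j\hat p_j\kappa_j,\qquad \mathrm{law}(Y)=\sum_j\hat f_j\kappa_j .
\]
These distributions arise from $\hat p$ and $\hat f$ by the same randomized map. Therefore
\[
h^2(\mathrm{law}(Y),\widehat\cO)\le h^2(\hat p,\hat f)\le\Delta(\hat p,\hat f)\le\rho^2 .
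\]
Now remove the conditioning. The average of $\widehat\cO$ is exactly $\cO_{z(u)}$, so joint convexity gives $h(\cW_u,\cO_{z(u)})\le\rho$. This proves the claim. Since $\rho<Q^{-1/2}$ and $Q=\Qad_\theta$,
\begin{equation}\label{eq:robust}
\Prb[\text{the walk outputs }1-b]\le\theta .
\end{equation}

\paragraph{The strategy \Rollout: the walk preserves the value.}
Let $u_t$ be the configuration after $t$ steps. Put $X_t=1$ if an alarm has occurred in the first $t$ steps of this walk, and $X_t=v(u_t)$ otherwise. After an alarm, and at steps that receive no oracle answer, the conditional expectation of $X_{t+1}$ is $X_t$.

Consider a query step at $u=u_t$ with no earlier alarm. Let $e$ be the largest difference, over the $2N$ samples $y$ of the probe, between the label of $y$ and $v(uy)$. Each difference exceeds $2\xi$ with probability at most $2e^{-2R\xi^2}\le2(\xi/4N)^2$. Thus $\Prb[e>2\xi]\le\xi$, and so $\E e\le3\xi$.

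Condition again on the samples and labels, and let $y'_1,\dots,y'_N$ be the imitated samples. If there is no alarm, the label of the chosen sample has law $\hat f$. Hence
\[
\E[X_{t+1}\mid\text{samples, labels}]\ \ge\ \sum_jj\,\hat f_j-e\ \ge\ \frac1N\sum_{i=1}^Nv(uy'_i)-2e .
\]
If there is an alarm, the same lower bound holds because $X_{t+1}=1$. Averaging over the probe and using \eqref{eq:bellman} gives $\E[X_{t+1}\mid\text{past}]\ge X_t-6\xi$. Summing over the steps,
\[
\E X_T\ge v(u_0)-6\xi T\ge\theta+\frac\eta2-\frac\eta4 .
\]
On the other hand, $X_T\le\mathbf 1[\text{an alarm occurs}]+\mathbf 1[\text{the walk outputs }1-b]$. By \eqref{eq:robust}, an alarm occurs with probability at least $\eta/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Completeness and soundness.}
The argument is the same for $b=1$ and $b=0$. The coin tape is uniform, because the honest prover's share is uniform and independent of the opponent's. We apply Lemma~\ref{lem:spot} to the machine that replays a rehearsal from the coin tape and the log. It checks that the logged questions are exactly the required ones, and counts the outputs. This takes time $O(rT)$, with repeated queries logged by a single symbol.

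The honest rehearsal consists of $r$ independent runs of $M^{\cO}(x)$. By Hoeffding's inequality, the honest prover fails to pass with probability at most $e^{-r\eta^2/8}\le\delta/4$.

Suppose first that $\cF$ is not convincing. For every position $i$ and query $z$, draw in advance an independent answer $Y_{i,z}\sim\cF_z$, to be used if the $i$th entry of the opponent's log asks its own copy to sample $z$. These answers and the coin tape define $r$ independent runs of $M^{\cF}(x)$. Any consistent log records exactly these runs. Each of them outputs $1-b$ with probability at most $\frac23-\frac\eta2$, so the opponent passes with probability at most $e^{-r\eta^2/8}\le\delta/4$. Hence, with probability at least $1-\delta/2$, the verifier outputs $b$ in Step 3, before any search or verifier query.

Suppose now that $\cF$ is convincing. If only the honest prover passes, $V$ again outputs $b$. If both pass, apply Lemma~\ref{lem:search}, whose randomness is independent of the rehearsals. Except with probability $\delta/2$, the honest challenge comes from an accurate probe with an alarm and has $s\le4800Q$. Condition on this event and on both challenges. There are two cases.
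\begin{itemize}
\item \emph{The honest prover is the challenger.} The labels of a batch are independent samples from $p$ if $c=0$, and from $f$ if $c=1$. By Lemma~\ref{lem:test}, the guesses are independently right with probability at least $0.95$. The honest prover loses with probability at most $e^{-0.08k}\le\delta/4$.
\item \emph{The opponent is the challenger.} The honest copies sample from $\cO_z$, so the batches are independent of the secret coins. The number of right guesses is binomial with parameters $k$ and $\frac12$. The opponent wins with probability at most $e^{-k/8}\le\delta/4$.
\end{itemize}
The total failure probability is at most $\delta/4+\delta/2+\delta/4=\delta$.

\paragraph{Efficiency.}
Outside the failure events above, either the debate ends in Step 3 or the smaller batch size is at most $4800Q$. So $V$ makes at most $4800Qk$ oracle queries. It spends time $O(\log(rT))$ on spot-checking, $O(l+\log T)$ on reading the challenges, and $O(mQk)$ on the game. It passes the advice by reference and never reads it.

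The honest prover spends time $O(rT\log(rT))$ on the rehearsals. At each scale it makes at most $JT$ probes with $2N$ samples each, and it stops by a scale with $\rho^{-2}\le16Q$. Since $Q\le36T$, the general polynomial bounds follow.

Now let $\eta$ and $\delta$ be constant. For \Count{} with $m=O(1)$, a probe takes time $O(N)=O(\rho^{-2}\log T)$. The sum over scales is geometric, so the total is $O(QT\log T)$. For \Rollout{} we have $N=\widetilde O(\rho^{-2}T)$, and a label takes time $O(RT)=\widetilde O(T^3)$. The total is $\widetilde O(QT^5)$. The imitation game fits within these bounds.

Finally, in every execution the scales satisfy $\rho^{-2}\le16\bar Q$ and the batch sizes satisfy $s\le4800\bar Q$. This gives the bounds with $\bar Q$ in place of $Q$. \qed

\section{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:bits}]
Let $\varepsilon=D(\cO',\cO)$, and suppose that $\varepsilon^{-2}>\max\{12K,576\nu K^2\}$. For any query, let $a\le\nu$ be the probability of the less likely answer under $\cO$, and let $a'$ be its probability under $\cO'$. Then
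\[
|a'-a|=|\sqrt{a'}-\sqrt a|\,(\sqrt{a'}+\sqrt a)\le\varepsilon(2\sqrt\nu+\varepsilon)<\frac1{6K}.
\]
By the Lipschitz property, $M^{\cO'}$ errs with probability below $\frac13+\frac16$. Hence $Q_{1/2}\le\max\{12K,576\nu K^2\}$. Also $Q_{1/2}\le36T$. Apply Theorem~\ref{thm:main} with \Count, $\eta=\frac16$, $\delta=0.01$ and $\bar Q=O(q)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:witness}]
Prover $A$ sends $w$, and the parties run Figure~\ref{fig:protocol} on $(x,w)$. The advice includes $w$. If $x\in L$, the honest witness gives an instance with answer $1$. If $x\notin L$, every $w$ gives an instance with answer $0$. Condition on $w$ and apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
If $V$ also sampled from $\widetilde\cO$, then with probability at least $1-\delta$ it would output $b$ within $q=O(Q\log\frac1\delta)$ queries. By \eqref{eq:chain}, changing only the oracle of $V$ changes the probability of this event by at most $\varepsilon\sqrt q$. Since $\varepsilon<Q^{-1/2}$, we have $\Prb[M^{\cO}(x)\ne b]\le\theta<\frac23$, which gives the last claim.
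\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

In all three proofs, the opponent runs its own prescribed strategy while simulating an oracle for which its side is correct. Its copies do the same.

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
Let $b$ be the answer. Take $\cO'$ with $\Prb[M^{\cO'}(x)\ne b]>\frac23$ and $\varepsilon=D(\cO',\cO)<1$. Run the prover for $b$ with $\cO$, and the prover for $1-b$ with $\cO'$. If $V$ uses $\cO$, this is a legal debate on $(x,\cO)$. If $V$ uses $\cO'$, it is a legal debate on $(x,\cO')$.

The event that $V$ outputs $b$ within $q$ queries has probability $a\ge1-\delta$ in the first debate and $a'\le\delta$ in the second. Stop both debates if $V$ attempts a further query. Then \eqref{eq:chain} gives
\[
e^{-q\varepsilon^2}\le(1-\varepsilon^2/2)^q\le\sqrt{aa'}+\sqrt{(1-a)(1-a')}\le2\sqrt\delta .
\]
So $q\ge\frac12\varepsilon^{-2}\ln\frac1{4\delta}$. Take the supremum over $\cO'$.
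\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
~
\paragraph{Construction.}
Let $\gamma=2^{-g}$, so that $N=\gamma^{-2}$. Choose the following independently and uniformly at random:
\begin{itemize}
\item a map $\pi:\{0,1\}^{2\lambda}\to\{0,1\}^\lambda$ all of whose fibres have size $2^\lambda$;
\item a bit $\phi(z,w)$ for each $z,w\in\{0,1\}^\lambda$;
\item for each $z,w$, a Boolean function $e(\cdot,w)$ on the fibre $\pi^{-1}(z)$ with exactly $(\frac12-\gamma)2^\lambda$ ones, chosen uniformly given $\pi$.
\end{itemize}
For $b\in\{0,1\}$, the oracle $\cO^b$ answers three kinds of query, padding answers to length $m$:
\[
\mathsf{hash}(a)=\pi(a),\qquad
\mathsf{test}(a,w)=\phi(\pi(a),w)\oplus e(a,w),\qquad
\mathsf{draw}(z)=(w,\ b\oplus\phi(z,w)).
\]
Each $\mathsf{draw}$ uses a fresh uniform $w$. The family consists of all oracles obtained in this way.

The machine ignores its input and performs $N$ trials. In each, it picks a uniform key $a$, obtains $z=\mathsf{hash}(a)$ and $(w,\beta)=\mathsf{draw}(z)$, and records $\beta\oplus\mathsf{test}(a,w)$. It asks each $\mathsf{hash}$ and $\mathsf{test}$ query $2g+1$ times and takes the bitwise majority. It outputs the majority of the records. Under $\cO^b$, each record equals $b$ with probability $\frac12+\gamma$, so the error is at most $e^{-2}<\frac13$.

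\paragraph{The Lipschitz property.}
Let $\cO'$ be within total variation distance $\varepsilon$ of $\cO^b$ on every query. We may assume that $\varepsilon\le\frac1{16}$. Each majority vote fails with probability at most $4^g\varepsilon^{g+1}\le\varepsilon/N$. So, at a total cost of $2\varepsilon$, we may treat $\mathsf{hash}$ and $\mathsf{test}$ as exact.

Given $z$, the key is uniform in its fibre and independent of $(w,\beta)$. Hence for \emph{every} $(z,w,\beta)$, the record is $1$ with conditional probability $\frac12\pm\gamma$. Perturbing $\mathsf{draw}$ therefore moves the mean of a record by at most $2\gamma\varepsilon$, and keeps it in $[\frac14,\frac34]$. By $h^2\le\Delta$, the law of a record moves by at most $4\gamma\varepsilon$ in Hellinger distance. By \eqref{eq:chain}, the output moves by at most $4\gamma\varepsilon\sqrt N=4\varepsilon$. The total change is at most $6\varepsilon$.

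\paragraph{Indistinguishability.}
Assume that $W+q<2^{\lambda/2}/9$. In world $b$, run $A$ with $\cO^1$, $B$ with $\cO^0$, and $V$ with $\cO^b$. This is a legal debate on an instance with answer $b$. So the acceptance probabilities in the two worlds, averaged over $\pi,\phi,e$, differ by at least $\frac15$.

View all parties together as one algorithm. We may assume that it hashes every key before testing with it, and never repeats a $\mathsf{hash}$ or $\mathsf{test}$ query. It then makes $U\le2(W+q)$ queries. Call its view \emph{good} if no two keys in it have the same hash, and no $\mathsf{draw}$ returns a string $w$ that appeared in an earlier $\mathsf{draw}$ or $\mathsf{test}$.

Define an ideal world $b$ by answering queries as follows.
\begin{itemize}
\item A $\mathsf{hash}$ query returns a fresh uniform string.
\item A query $\mathsf{draw}(z)$ to $\cO^c$ returns a uniform pair $(w,\beta)$. It also tosses a coin $\sigma$ that equals $c$ with probability $\frac12+\gamma$, and stores $\beta\oplus\sigma$ at $(z,w)$.
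\item A query $\mathsf{test}(a,w)$ returns the bit stored at $(\mathsf{hash}(a),w)$, or a fresh uniform bit if there is none.
\end{itemize}
The ideal view fails to be good with probability at most $U^2/2^\lambda<\frac1{20}$.

Following the method of \cite{Pat}, we check that every good view is at least as likely in the real world as in the ideal one. After $i$ keys with distinct hashes, a new key takes a specified new hash value with real probability $2^\lambda/(2^{2\lambda}-i)\ge2^{-\lambda}$. The strings $w$ are uniform in both worlds. Each pair $(z,w)$ is involved in at most one $\mathsf{draw}$ and at most one $\mathsf{test}$, and given $\pi$ the bits for different pairs are independent. Either bit alone is uniform. If both occur, their XOR is $c\oplus e(a,w)$, which is independent of $\beta$ and has the law of $\sigma$. This is also their ideal law. It follows that each real world is within total variation distance $\frac1{20}$ of its ideal world.

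The two ideal worlds differ only in the at most $q$ coins $\sigma$ tossed for the queries of $V$. For each such coin, $h^2\le\Delta=8\gamma^2$. By \eqref{eq:chain}, $\frac15\le\frac1{10}+\sqrt{8q/N}$, so $q\ge N/800$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:open}]
~
\paragraph{Construction.}
For a table $\phi:\{1,\dots,N\}\times\{0,1\}^\lambda\to\{0,1\}$ and a bit $b$, define $\cO^{b,\phi}$ as follows. The query $\mathsf{draw}(t)$ returns $(w,b\oplus\phi(t,w))$ for a fresh uniform $w$. The query $\mathsf{score}((w_1,\beta_1),\dots,(w_N,\beta_N))$ returns $1$ with probability
\[
\frac18+\frac3{4N}\sum_{t=1}^N\big(\beta_t\oplus\phi(t,w_t)\big),
\]
and $0$ otherwise. The machine asks $\mathsf{draw}(1),\dots,\mathsf{draw}(N)$ and outputs the score of the answers. It outputs $b$ with probability $\frac78$.

Under an adaptive oracle at distance $\varepsilon$, each term of the sum differs from $b$ with probability at most $\varepsilon$. So the error is at most $\frac18+\frac34\varepsilon+\varepsilon\le\frac18+2\varepsilon$. Hence $\Qad_{1/2}\le(16/3)^2<29$.

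\paragraph{Indistinguishability.}
Assume that $W+q<2^{\lambda/2}/9$. In world $b$, choose $\phi$ uniformly and let the true oracle be $\cO^{b,\phi}$. The opponent runs its prescribed strategy with $\cO^{1-b,\phi'}$. Here $\phi'$ is $\phi$ flipped at every point $(t,w)$ that $V$ has drawn so far. The opponent and its copies know these points because the protocol is open. The acceptance probabilities in the two worlds differ by at least $\frac15$.

Define an ideal world $b$ using two tables $\phi_0,\phi_1$, initially equal to the same uniform table. Prover $A$ uses $\cO^{1,\phi_1}$ and prover $B$ uses $\cO^{0,\phi_0}$. When $V$ asks $\mathsf{draw}(t)$, it receives a uniform pair $(w,\beta)$, and we set $\phi_c(t,w)=\beta\oplus c$ for both values of $c$. The $\mathsf{score}$ queries of $V$ use $\phi_b$.

Sample the tables lazily. Suppose that $V$ draws a point $(t,w)$ that no earlier query has consulted. In the real world, $\beta$ is then uniform, $\phi(t,w)=\beta\oplus b$, and $\phi'(t,w)=\beta\oplus(1-b)$. This agrees with the ideal world, with $\phi=\phi_b$ and $\phi'=\phi_{1-b}$. So the real and ideal worlds can be coupled until $V$ draws a point that was consulted earlier. Each query consults at most one point for each $t$. The coupling therefore fails with probability at most $q(W+q)/2^\lambda<\frac1{20}$.

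The two ideal worlds differ only in the answers to the $\mathsf{score}$ queries of $V$. The two tables differ in at most $q$ points. So the two means of such an answer lie in $[\frac18,\frac78]$ and differ by at most $3q/(4N)$. This gives $h^2\le\Delta\le8\,(3q/4N)^2=4.5\,q^2/N^2$. By \eqref{eq:chain},
\[
\frac15\le\frac1{10}+\frac{\sqrt{4.5\,q^3}}{N}.
\]
Hence $q\ge(N^2/450)^{1/3}\ge N^{2/3}/8$.
\end{proof}

\end{document}
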